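# Near-certain success is PSPACE-hard to tell from near-certain failure in *H*-horizon, stationary Markov decision problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation of the $H$-horizon, stationary Markov decision problem, with its $n$ states listed explicitly and $H$ written in binary. For every fixed $\varepsilon\in(0,1/2)$, it is PSPACE-complete to decide whether the best probability of being in a target set at time $H$ is at least $1-\varepsilon$ or at most $\varepsilon$. This holds with two controls per state and fair coins as the only randomness. For fixed $\gamma>0$, this probability has no polynomial-time approximation within a factor $2^{(\log n)^{1-\gamma}}$, unless PSPACE has quasi-polynomial time algorithms. Under the generalized Riemann hypothesis, a factor $n^{\delta}$ is PSPACE-hard for some $\delta>0$. Unless the polynomial hierarchy collapses, policies of polynomial size cannot always attain probability $\varepsilon$, even when $1-\varepsilon$ is attainable. Hardness for constant error, relative to the terminal costs, extends to problems with a discount factor exponentially near 1 and a unique optimal stationary policy.

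computational complexity * Markov decision process * interactive proofs * large sieve

## 1. Introduction

A stationary Markov decision problem has $n$ states, each with a finite set of controls. Control $k$ in state $i$ costs $g_i^k$ and leads to state $j$ with probability $p_{ij}^k$. Being in state $i$ at the horizon $H$ costs $c_i$. Costs at time $t$ are weighted by $\alpha^t$, where $\alpha\in(0,1]$, and the expected total from a given initial state is to be minimized. Since $H$ occupies only $\log H$ bits, dynamic programming takes exponential time. Papadimitriou and Tsitsiklis [16] left the complexity of this problem open.

Tseng [20] computed the optimal cost to within $\varepsilon$ in time polynomial in the input size, $\log(1/\varepsilon)$ and $1/(1-\alpha)$. He obtained the exact cost when the infinite horizon problem has a unique optimal stationary policy. For $\alpha=1$ he assumed that all stationary policies are proper, that is, lead to a cost-free absorbing state, and a bound on the absorption time replaces $1/(1-\alpha)$. Both quantities can be exponential. He noted that negative results were lacking, and that optimal policies were not known to have short descriptions.

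Balaji et al. [3] later proved that finding an exactly optimal first control is EXPTIME-complete. Their reduction halves the relevant differences at every step, so it gives no useful gap for approximation. Doyen, Massart and Shirmohammadi [8] showed that it is PSPACE-complete to decide whether a target can be occupied, at some time, with probability 1 or arbitrarily near 1. The known separation from 1 in the negative case is doubly exponentially small [9]. Constant gaps are known for stochastic problems with exponentially many implicit states [6] and under partial observation [14]. These results leave room for a good approximation in polynomial time in Tseng's model. We show that there is none unless P = PSPACE.

Call an instance *simple* if:

- $\alpha=1$, $H\le 2^n$, and all running costs vanish;
- each state has at most two controls, and all transition probabilities lie in $\{0,\frac12,1\}$;
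- $c_i=-1$ on a target set $F$ and $c_i=0$ elsewhere.

Its optimal cost is $-V$, where $V$ is the largest probability of *success*, meaning presence in $F$ at time $H$.

Our main result (Theorem 1) turns an input $x$ of any PSPACE language, and any integer $R\ge2$, into a simple instance with $V\ge1-1/R$ or $V\le 1/R$, according to the answer. This takes time $(|x|+\log R)^{O(\log R)}$. It takes time $(|x|R)^{O(1)}$ under the generalized Riemann hypothesis for Dedekind zeta functions (GRH). Taking $R$ constant shows, with no number-theoretic hypothesis, that improving on the error of the estimate $V\approx1/2$ by any constant is PSPACE-hard. Larger $R$ gives the approximation factors in the abstract.

The difficulty is that a state holds only $\log n$ bits, so the only large memory is the current time. We let the controller and nature write an interactive proof into the digits of the time, by waiting. Cycles of prime length can read the time modulo a small number, an idea due to Stockmeyer and Meyer [19] and used for finite horizon policies in [4]. But a cycle can be read only once, at the horizon, and one small residue says almost nothing about the leading digits.

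We overcome this with perfect squares. Far from the origin they lie almost in arithmetic progression, and a shift gives that progression a prescribed spacing and position. A claim about the digits then becomes the claim that a square is just ahead. The controller waits for it, and a few quadratic residues expose most non-squares.

Section 2 expresses an interactive proof by linear congruences. Section 3 converts these into a condition on the time, and Section 4 tests that condition. Section 5 builds the decision problem and proves the main results. Section 6 treats the assumptions of [20], and Section 7 lists open questions.

Throughout, $\log$ has base 2, $\{y\}$ is the fractional part of $y$, and $\|y\|$ is the distance from $y$ to the nearest integer. Constants in $O(1/R)$ are absolute. Complexity terms are explained in Appendix A.

## 2. Games against nature

A *game* [15] is a circuit $C$ of NAND gates whose inputs $\beta_1,\dots,\beta_k$ are set in order. Even-numbered inputs are fair coins. Odd-numbered inputs are chosen by a player who sees the earlier ones. Let $\mathrm{val}(C)$ be the largest probability of output 1. We use IP = PSPACE [13,18] in its public coin form [10], with the error reduced by repetition.

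**Fact 1.** *Let $L$ be in PSPACE. From $x$ and $R\ge 2$ one can compute, in time $(|x|+\log R)^{O(1)}$, a game of value at least $1-1/R$ if $x\in L$ and at most $1/R$ otherwise.*

Fix a game $C$ and an integer $R$ exceeding a sufficiently large absolute constant. Let $\kappa\ge\log R$ be an integer bounding the numbers of inputs and gates. Put
$$\Lambda=2^{2\kappa},\qquad G=\Lambda^3,\qquad b=10\kappa+2,$$
so that $2^b=4G\Lambda^2$.

We represent $\beta_j$ as the bit of weight $G$ in a $b$-bit integer $z_j$. Introduce unknowns $v_1,\dots,v_m$, one for each bit of $z_1,\dots,z_k$ and one for each gate, and unknowns $v_{ij}$ for $1\le i,j\le m$. Impose these *linear equations*:

- each $z_j$ equals the weighted sum of its $b$ bit unknowns;
- $v_{ii}=v_i$ for every $i$;
- $v_l=1-v_{ij}$ if gate $l$ has inputs $i,j$;
- the output unknown equals 1.

List all the unknowns as $z=(z_1,\dots,z_K)$, where $K=k+m+m^2\le2^\kappa$. A *solution* is a rational $z$ that satisfies the linear equations and $v_{ij}=v_iv_j$ for all $i,j$.

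In a solution every $v_i$ is 0 or 1, every $z_j$ is an integer in $[0,2^b)$, and $C$ accepts the bits $\lfloor z_j/G\rfloor \bmod 2$, $j\le k$. Conversely, any $b$-bit integers $z_1,\dots,z_k$ whose bits of weight $G$ are accepted extend to a solution.

Let $M$ be $K+4$ plus the number of linear equations. Let $S$ be the least power of 2 with $S\ge RM$, and put $E=S^{100M^2}$. Let $\Pi$ consist of the first $R\log E$ primes above $S$. These are at most $S^9$.

A *query* is a tuple $(s,p,a,a')$ of integers with $1\le s\le S$, $p\in\Pi$ and $0\le a,a'<p$. It asserts all the linear equations modulo $p$, together with
$$\sum_i v_is^i\equiv a,\qquad \sum_j v_js^{mj}\equiv a',\qquad \sum_{i,j}v_{ij}s^{i+mj}\equiv aa'\pmod p. \tag{1}$$
This combines the product test of [1] with the standard device of reduction modulo a random prime. The congruences make sense for rationals whose denominators are prime to $p$.

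**Lemma 1.** *Let $N\le E$ be a positive integer with no prime factor above $S$. Suppose that the numbers $Nz_j$ are integers of absolute value at most $E^6$.*

(a) *If $z$ is a solution, every pair $(s,p)$ extends to a query that $z$ satisfies.*

(b) *Otherwise, only an $O(1/R)$ fraction of the pairs do.*

**Proof.** For (a), let the first two congruences in (1) define $a$ and $a'$.

For (b), suppose first that a linear equation fails. Then $N$ times its residual is a nonzero integer of absolute value at most $E^7$, and $p$ must divide it.

If no linear equation fails, the polynomial
$$\Delta(s)=\sum_{i,j}(v_iv_j-v_{ij})s^{i+mj}$$
is nonzero, because the exponents are distinct. Its degree is at most $M$, so it vanishes for at most a $1/R$ fraction of the $s$. For any other $s$, the integer $N^2\Delta(s)$ is nonzero and has absolute value at most $2m^2E^{12}S^M\le E^{13}$. By (1), $p$ must divide it.

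In either case at most $13\log E$ of the $R\log E$ primes qualify. □

## 3. Reading digits from the time

We run two versions of the construction together. In the *unconditional version*, $e=2$. In the *GRH version*, $e$ is a prime in $[R,2R]$. Put
$$W=E^{10},\quad U=W^K,\quad Y=U^{10},\quad A=eY^{e-1},\quad H=AU^4,$$
$$X=(2Y)^e,\quad P=(\log X)^{200},\quad Z=PR^{10},\quad \eta=E^{-7},$$
$$B_j=AU^2W^{K-j}\qquad(0\le j\le K).$$
The time $\sum_{j=1}^K z_jB_j$ will represent $z$. We have $\log X\le S^6$, and therefore
$$K,\ R,\ e,\ 2^b,\ \max\Pi,\ RZ,\ (M+1)!\,S^{M^2}\ \le\ E^{1/50}. \tag{2}$$
We use (2) freely to bound products of a few of these numbers by $E$.

Fix a query, and write each of its congruences as $\sum_j\lambda_jz_j\equiv\lambda_0$, with integers $0\le\lambda_j<p$. Associate with that congruence the function
$$u(t)=\lfloor W/p\rfloor\sum_{j=1}^K\lambda_j\frac{t}{B_{j-1}}-\frac{\lambda_0}{p}. \tag{3}$$
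Together with $t/B_0,\dots,t/B_K$, these make $M$ affine functions $u_1,\dots,u_M$. Their slopes lie in $[0,K/B_K]$. For $r\in\{1,\dots,S\}$ define the *phase*
$$\Phi_r(t)=\frac tA+\sum_{i=1}^M r^iu_i(t).$$
Its slope $\omega$ satisfies
$$1\le A\omega\le1+1/U. \tag{4}$$

Put $\xi=2E^{-5}$. Call an integer $\tau$ *decodable* if some positive integer $N\le E$, with no prime factor above $S$, satisfies
$$\|N\tau/B_j\|\le\xi\qquad(0\le j\le K).$$
Let $n_j$ be the multiple of $1/N$ nearest to $\tau/B_j$. It does not depend on $N$, since distinct fractions with denominators at most $E$ differ by at least $E^{-2}>2\xi$. Define $z(\tau)$ by
$$z_j(\tau)=n_j-Wn_{j-1}.$$
Writing $\epsilon_j=\tau/B_j-n_j$, we have
$$|N\epsilon_j|\le\xi,\qquad W\epsilon_{j-1}=z_j(\tau)+\epsilon_j. \tag{5}$$
Hence $|Nz_j(\tau)|\le(W+1)\xi\le E^6$, and Lemma 1 applies to $z(\tau)$. Neither decodability nor $z(\tau)$ depends on the query.

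**Lemma 2.** *Let $\tau\le t'\le\tau+2R^2AU$.*

(a) *Suppose that $\tau=\sum_jz_jB_j$, where the $z_j$ are integers in $[0,2^b)$ satisfying the query, and that $A$ divides $t'$. Then $\|\Phi_r(t')\|\le\eta/4$ for every $r$.*

(b) *If $\|\Phi_r(t')\|\le E^{-6}$ for more than $M$ values of $r$, then $\tau$ is decodable and $z(\tau)$ satisfies the query.*

**Proof.** The bound on the slopes gives
$$|u_i(t')-u_i(\tau)|\le 2R^2K/U\le E^{-10}. \tag{6}$$
For decodable $\tau$, (5) gives, modulo 1,
$$N\lfloor W/p\rfloor\frac{\tau}{B_{j-1}}\equiv\lfloor W/p\rfloor N\epsilon_{j-1}=\frac{Nz_j(\tau)}p+\frac{N\epsilon_j}p-\{W/p\}N\epsilon_{j-1}.$$
So the function (3) satisfies
$$\Big\|Nu(\tau)-\frac Np\Big(\sum_j\lambda_jz_j(\tau)-\lambda_0\Big)\Big\|\le2Kp\max_j|N\epsilon_j|. \tag{7}$$

(a) Here $\tau$ is decodable with $N=1$, $z(\tau)=z$ and $0\le\epsilon_j\le2^{b+1}/W$. By this and (7), $\|u_i(\tau)\|\le E^{-9}$ for all $i$. Then (6) gives $\|\Phi_r(t')\|\le2MS^ME^{-9}\le\eta/4$.

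(b) Choose $M+1$ such values of $r$, and let $N$ be the absolute value of their Vandermonde determinant. It is a product of positive integers below $S$, and $N\le S^{M^2}\le E$.

By Cramer's rule, $Nu_i(t')$ is an integer combination of the corresponding $\Phi_r(t')$. The absolute values of the coefficients sum to at most $(M+1)!\,S^{M^2}\le E$. Hence $\|Nu_i(t')\|\le E^{-5}$, and (6) gives $\|Nu_i(\tau)\|\le\xi$ for all $i$. In particular $\tau$ is decodable.

By (7), the integer $N(\sum_j\lambda_jz_j(\tau)-\lambda_0)$, divided by $p$, is within $(2Kp+1)\xi<1/p$ of an integer. It is therefore divisible by $p$. Since $p\nmid N$, the congruence holds. □

## 4. Testing a phase with perfect powers

Fix a query and $r$, and write $\Phi_r(t)=\omega t+\psi$. Define $y_0>0$ by $ey_0^{e-1}=1/\omega$. For $w\in\{1,\dots,RZ\}$ put
$$y_w=\lfloor y_0\rfloor+w+\{\psi-\eta\},\qquad J_w=\lceil y_w^{\,e}\rceil.$$
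The integer $J_w$ is computable in time $(\kappa R)^{O(1)}$. An integer $t$ is *within reach* of $t'$ if $t'\le t\le t'+3R^2\eta A$. The *squarefree part* of a positive integer is the squarefree $d$ for which it has the form $dy^2$.

**Lemma 3.** *Let $t'$ be an integer in $[0,H-A]$.*

(a) *If $\|\Phi_r(t')\|\le\eta/4$, then for every $w$ there is an integer $t\in[t',t'+3\eta A]$ for which $J_w+t$ is an $e$-th power.*

(b) *If $J_w+t$ is an $e$-th power for some $t$ within reach of $t'$, then $\|\Phi_r(t')\|\le E^{-6}$.*

(c) *Let $e=2$. For at most $Z$ values of $w$ is there a $t$ within reach of $t'$ such that $J_w+t$ has squarefree part in $(1,Z]$.*

**Proof.** Put $\rho_w(t)=(J_w+t)^{1/e}$ for real $t\in[0,H]$. By (4), $Y/2\le y_0\le Y$. Since $\rho_w\ge y_w\ge y_0$,
$$\rho_w'=\omega\,(y_0/\rho_w)^{e-1}\le\omega\le2/A.$$
Likewise $0\le\rho_w(0)-y_w\le2/A$. Hence $\rho_w-y_0\le3U^4$, and Bernoulli's inequality gives
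$$(y_0/\rho_w)^{e-1}\ge1-6eU^4/Y\ge1-U^{-5}.$$
Integrating, we obtain on $[0,H]$
$$|\rho_w(t)-y_w-\omega t|\le\frac3U\le\frac\eta4,\qquad \frac1{2A}\le\rho_w'\le\frac2A,\qquad \frac Y2\le\rho_w\le2Y. \tag{8}$$
In particular $\|\rho_w(t)-\Phi_r(t)+\eta\|\le\eta/4$.

(a) The number $\rho_w(t')$ lies below an integer $y$ by between $\eta/2$ and $3\eta/2$. By (8), $\rho_w$ reaches $y$ within time $3\eta A$. It does so at the integer $t=y^e-J_w$.

(b) Within reach of $t'$, $\rho_w$ changes by at most $6R^2\eta$. So $\|\Phi_r(t')\|\le(6R^2+2)\eta\le E^{-6}$.

(c) Suppose that the same squarefree $d>1$ occurs for $w\ne w'$. Then $\rho_w(t')$ and $\rho_{w'}(t')$ are each within $6R^2\eta$ of an integer multiple of $\sqrt d$. Put $f=w-w'$. By (8), $|f-y\sqrt d|\le13R^2\eta$ for some integer $y$. Therefore
$$|f^2-dy^2|\le13R^2\eta\,(2RZ+1)<1.$$
This is impossible, because $f\ne0$ and $\sqrt d$ is irrational. So each $d$ occurs for at most one $w$. □

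It remains to recognize perfect powers from residues, a familiar approach to perfect power testing [2].

- In the unconditional version, the *test primes* are the odd primes up to $P$, and $h=\lceil3\log R\rceil$.
- In the GRH version, they are the primes $q\le P$ with $q\equiv1 \pmod e$, and $h=1$.

The *residue test* draws $h$ test primes independently and uniformly. An integer passes if it is an $e$-th power, possibly zero, modulo each of them. Perfect $e$-th powers always pass.

In the unconditional version we do not exclude non-squares that usually pass. We show that they are rare, by Linnik's argument on least non-residues [12]. It uses the large sieve inequality [7, Chapter 27]: for complex numbers $a_\nu$,
$$\sum_{f\le Q}\ \sum_{\chi \text{ primitive mod } f}\Big|\sum_{\nu=1}^{T}a_\nu\chi(\nu)\Big|^2\le(T+3Q^2)\sum_{\nu=1}^T|a_\nu|^2. \tag{9}$$

**Lemma 4.** *In the unconditional version there is a set $\mathcal B$ of squarefree integers with the following properties.*

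(a) *An integer in $[1,X]$ whose squarefree part is outside $\mathcal B\cup\{1\}$ passes the residue test with probability at most $1/R$.*

(b) *An interval of length $\ell$ in $[Y^2/4,X]$ contains $O(U^{0.6}+\ell/(YR^4))$ integers whose squarefree part lies in $\mathcal B$ and exceeds $Z$.*

**Proof.** Let $\pi_0\ge P/(2\ln P)$ be the number of test primes. Let $\mathcal B$ consist of the squarefree $d\in(1,X]$ whose Legendre symbols, summed over the test primes, satisfy $\sum_q(d/q)\ge\pi_0/4$.

(a) Let $d$ be the squarefree part. Fewer than $5\pi_0/8$ test primes have $(d/q)=1$, and at most $\log X\le\pi_0/8$ divide the integer. So it passes with probability at most $(3/4)^h\le1/R$.

(b) For $P\le D\le X$, let $\mathcal N(D)$ be the number of $d\in\mathcal B$ with $d\le D$. Let $l$ be least with $P^l\ge D^2$. Then $l\le\log X$.

Each such $d$ gives the quadratic character $\chi_d$ of $\mathbb Q(\sqrt d)$. These characters are distinct and primitive, have conductor at most $4D$, and satisfy $\chi_d(q)=(d/q)$ for odd primes $q$.

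Let $a_\nu$ count the ordered ways of writing $\nu$ as a product of $l$ test primes. Then $\sum a_\nu\chi_d(\nu)=(\sum_q\chi_d(q))^l$ and $\sum a_\nu^2\le l!\,\pi_0^l$. Inequality (9), with $T=P^l$ and $Q=4D$, gives
$$\mathcal N(D)\,(\pi_0/4)^{2l}\le49P^l\,l!\,\pi_0^l.$$
Since $32\,l\ln P\le(\log X)^2=P^{1/100}$ and $P^l\le PD^2\le D^3$,
$$\mathcal N(D)\le49(32\,l\ln P)^l\le49D^{0.03}.$$
Thus $|\mathcal B|=O(U^{0.6})$. Summing over dyadic ranges also gives
$$\sum_{d\in\mathcal B,\ d>Z}d^{-1/2}=O(Z^{-0.47})=O(R^{-4}).$$
For each $d$, the interval contains at most $1+\ell/(Y\sqrt d)$ integers $dy^2$. Summing over $d$ proves (b). □

For the GRH version we use the effective Chebotarev theorem in the following form [17, Théorème 4 and Proposition 6]. Let a Galois extension of $\mathbb Q$ have degree $g$, and let all its ramified primes divide $D$. Under GRH, the number of primes up to $P$ that split completely in it is
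$$\mathrm{Li}(P)/g+O\big(\sqrt P\,\log(gDP)\big), \tag{10}$$
with an absolute constant.

**Lemma 5.** *Assume GRH. In the GRH version, an integer $\nu\in[1,X]$ that is not an $e$-th power passes the residue test with probability at most $2/R$.*

**Proof.** Let $\zeta$ be a primitive $e$-th root of unity. The test primes are the primes up to $P$ that split completely in $\mathbb Q(\zeta)$, which has degree $e-1$. If $\nu$ is a nonzero $e$-th power modulo a test prime, that prime splits completely in $\mathbb Q(\zeta,\nu^{1/e})$. This field has degree $e(e-1)$, and its ramified primes divide $e\nu$.

Apply (10) to both fields. As $e\le\log X=P^{1/200}$, the error terms are negligible compared with $\mathrm{Li}(P)/e^2$. So is the number of primes dividing $\nu$. The fraction of test primes on which $\nu$ passes is therefore at most $2/e$. □

## 5. Finite horizon, undiscounted case

We first allow arbitrary rational probabilities and any number of controls. There is an absorbing *dead* state outside $F$. We use two kinds of *timer*, each a single state with integer parameters $\ell$ and $\theta$.

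- **Delay$(\ell,\theta)$** has one control. It moves on with probability $1/(\theta\ell)$ and otherwise loops.
- **Wait$(\ell,\theta)$** has two controls. *Go* moves on. *Stay* leads to the dead state with probability $1/(\theta\ell)$ and otherwise loops.

The *gain* of a timer is the number of loops made in it. The timer *overshoots* if its gain exceeds $\theta^2\ell$. The *clock* is the sum of the gains so far.

A *perturbation* of an instance multiplies each transition probability by a factor in $[1/4,4]$, keeping each distribution normalized. We prove everything for all perturbations.

**Lemma 6.** *Let $\theta\ge R$. In any perturbation:*

(a) *Under any policy, a timer overshoots with probability $O(1/\theta)$.*

(b) *In a Wait, any chosen gain up to $\ell$ can be attained with probability $1-O(1/\theta)$.*

(c) *In a Delay, each gain has probability $O(1/(\theta\ell))$, and the gain modulo $\ell$ is within $O(1/\theta)$ of uniform in total variation.*

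**Proof.** Let $\lambda\in[1/(4\theta\ell),4/(\theta\ell)]$ be the perturbed value of $1/(\theta\ell)$. Part (a) follows from $(1-\lambda)^{\theta^2\ell}\le\exp(-\theta/4)$, and (b) from $(1-\lambda)^\ell\ge1-4/\theta$. In (c), gain $g$ has probability $\lambda(1-\lambda)^g$. The residue $g\in[0,\ell)$ has probability
$$\frac{\lambda(1-\lambda)^g}{1-(1-\lambda)^\ell}\ge\frac{1-\lambda\ell}{\ell}.\qquad\square$$

**The Clock Construction**

*Phase 1.* For $j=1,\dots,K$, perform stage $j$. If $j\le k$ is even, the stage is Delay$(2GB_j,\Lambda)$ followed by Wait$(B_j,\Lambda)$. Otherwise it is Wait$(GB_j,\Lambda)$. Let $\tau_j$ be the clock after stage $j$, and let $\tau=\tau_K$.

*Phase 2.* Draw $(s,p)$ uniformly. The controller then chooses $(a,a')$, completing a query.

*Phase 3.* Perform Delay$(AU,R)$, ending at clock $\sigma$. Then perform Wait$(A,R)$, ending at clock $t'$.

*Phase 4.* Draw $(r,w)$ uniformly. Perform Wait$(3\eta A,R)$, ending at clock $t$.

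*Phase 5.* Draw test primes $q_1,\dots,q_h$ in one transition, and enter position 0 of a deterministic cycle of length $q_1\cdots q_h$.

The state records the current step and the choices in Phases 2, 4 and 5. It does not record the clock.

Every path into a cycle has the same number $t_0$ of transitions other than loops. So the position at time $H$ is congruent to $H-t_0-t$. Put position $i$ in $F$ when $J_w+H-t_0-i$ is an $e$-th power modulo each of $q_1,\dots,q_h$. No other states are in $F$. Success then means that a cycle is entered by time $H$ and $J_w+t$ passes the residue test.

The instance can be written down in time $(\kappa R)^{O(1)}P^{O(h)}$. This is $\kappa^{O(\log R)}$ in the unconditional version, where $P=\kappa^{O(1)}$. It is $(\kappa R)^{O(1)}$ in the GRH version.

**Proposition 1.** *In the unconditional version, and under GRH in the GRH version, every perturbation of this instance satisfies $|V-\mathrm{val}(C)|=O(1/R)$.*

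**Proof.** Policies that depend on the history do no better than those depending on state and time, so we may use them. We let the process continue after time $H$, always choosing *go*.

By Lemma 6, some timer overshoots with probability $O(K/\Lambda+1/R)=O(1/R)$. If none does, stage $j$ gains less than $2^bB_j$. With $\tau_0=0$, this gives
$$0\le\tau-\tau_j\le2^{b+1}B_j/W,\qquad t'\le\tau+2R^2AU. \tag{11}$$
In that case $t$ is within reach of $t'$, we have $t'\le H-A$, and the cycle is entered before time $H$ unless the process dies.

For $j\le k$, let $\beta_j$ be the bit of weight $G$ in the integer nearest to $\tau_j/B_j$. We claim that, for even $j$ and any history before stage $j$,
$$\Pr[\text{stage } j\text{ is completed with }\beta_j=\beta]\le\tfrac12+O(1/\Lambda),\qquad\beta=0,1. \tag{12}$$
Let $\sigma_j$ be the clock after the Delay of that stage. By Lemma 6(c), $\lfloor\sigma_j/B_j\rfloor$ modulo $2G$ is within $O(1/\Lambda)$ of uniform. Unless the Wait overshoots, the integer nearest to $\tau_j/B_j$ exceeds $\lfloor\sigma_j/B_j\rfloor$ by between 0 and $\Lambda^2+1$. This can change the bit of weight $G$ for only an $O(\Lambda^2/G)=O(1/\Lambda)$ fraction of the residues. So (12) holds.

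*Lower bound.* At an odd stage $j\le k$, gain $G\beta B_j$, where $\beta$ is an optimal move in the game. At an even stage $j\le k$, use the Wait to round the clock up to a multiple of $B_j$.

Each stage is completed without overshoot with probability $1-O(1/\Lambda)$. By (12), each value of an even bit therefore has conditional probability at least $1/2-O(1/\Lambda)$. So, with probability at least $\mathrm{val}(C)-O(1/R)$, the first $k$ gains are $z_jB_j$ for integers $z_j$ that extend to a solution $z$.

Gain $z_jB_j$ in the remaining stages. Choose $(a,a')$ by Lemma 1(a), and make $t'$ a multiple of $A$. By Lemmas 2(a) and 3(a), a further gain of at most $3\eta A$ makes $J_w+t$ a perfect $e$-th power. By Lemma 6 these steps fail with probability $O(1/R)$. Hence $V\ge\mathrm{val}(C)-O(1/R)$.

*Upper bound.* Fix any policy. Besides overshoots, we discard the following events. Each has probability $O(1/R)$, since a perturbation multiplies the probability of any outcome of a draw by at most 4.

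(i) The clock $\tau$ is decodable, and $z(\tau)$ satisfies the query but is not a solution. Since $\tau$ is fixed before $(s,p)$ is drawn, Lemma 1(b) applies.

(ii) At most $M$ values of $r$ have $\|\Phi_r(t')\|\le E^{-6}$, and the drawn $r$ is one of them. Since $t'$ is fixed before $r$ is drawn, the probability is $O(M/S)$.

(iii) In the GRH version, $J_w+t$ passes the residue test but is not an $e$-th power. Lemma 5 applies.

(iv) In the unconditional version, $J_w+t$ passes the residue test but has squarefree part $d>1$.

To bound (iv), we split it into three cases. If $d\notin\mathcal B$, Lemma 4(a) applies. If $d\le Z$, Lemma 3(c) applies, since $w$ is drawn from $RZ$ values after $t'$ is fixed.

There remains $d\in\mathcal B$ with $d>Z$. Condition on the history through Phase 2. The law of $(r,w)$ does not depend on Phase 3, so we may draw this pair in advance, hidden from the controller, and condition on it too. Then $J_w$ is fixed before $\sigma$ is drawn.

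Call an integer $t^*\in[\tau,\tau+3R^2AU]$ *bad* if the squarefree part of $J_w+t^*$ lies in $\mathcal B$ and exceeds $Z$. By (8), Lemma 4(b) and $A=2Y$, there are $O(U^{0.6}+U/R^2)$ bad integers. Without overshoot, $t\in[\sigma,\sigma+2R^2A]$. So each bad integer is accessible from $O(R^2A)$ values of $\sigma$, and each of these has probability $O(1/(RAU))$. The probability of this case is
$$O\!\left((U^{0.6}+U/R^2)\,\frac{R^2A}{RAU}\right)=O(1/R).$$

Now consider a successful run outside the discarded events. By (iii) or (iv), $J_w+t$ is a perfect $e$-th power. By Lemma 3(b) and (ii), more than $M$ values of $r$ have $\|\Phi_r(t')\|\le E^{-6}$. By Lemma 2(b) and (i), $\tau$ is decodable and $z(\tau)$ is a solution.

By (11), $n_0=0$. Hence every $n_j=z_j(\tau)+Wn_{j-1}$ is an integer. By (5) and (11), it is the integer nearest to $\tau_j/B_j$. Since $2G$ divides $W$, the bit $\beta_j$ is the bit of weight $G$ in $z_j(\tau)$. Therefore $C$ accepts $\beta_1,\dots,\beta_k$.

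Finally, let $\Gamma_j$ be the value of the game after the moves $\beta_1,\dots,\beta_j$, or 0 if stage $j$ is not completed. For odd $j$, $\Gamma_j\le\Gamma_{j-1}$. For even $j$, (12) gives $\mathbb E\,\Gamma_j\le\mathbb E\,\Gamma_{j-1}+O(1/\Lambda)$. So $C$ accepts with probability at most $\mathrm{val}(C)+O(k/\Lambda)$. Adding the discarded events gives $V\le\mathrm{val}(C)+O(1/R)$. □

**Theorem 1.** *Let $L$ be in PSPACE. From a string $x$ with $|x|\ge2$ and an integer $R\ge2$, a deterministic algorithm computes a simple instance such that*
$$x\in L\ \Rightarrow\ V\ge1-1/R,\qquad\qquad x\notin L\ \Rightarrow\ V\le1/R.$$
*Its time is $(|x|+\log R)^{O(\log R)}$. Under GRH, time $(|x|R)^{O(1)}$ suffices. Both implications remain true if each coin in the instance is given any probability of heads within $1/n$ of $1/2$.*

**Proof.** Apply Fact 1 and Proposition 1, with $R$ replaced by a large constant multiple of itself. Appendix B converts the result, at polynomial cost, into a simple instance that simulates a perturbation of it. This remains so when the coins are biased as stated. □

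By the last assertion, the hardness survives any noise of size at most $1/n$ on the coins, provided that zero probabilities and the costs are left alone. See [5] for smoothed analysis with such structure-preserving noise.

**Corollary 1.** *The following hold for simple instances.*

(a) *For fixed $\varepsilon\in(0,1/2)$, distinguishing $V\ge1-\varepsilon$ from $V\le\varepsilon$ is PSPACE-complete. Approximating $V$ with any fixed additive error below $1/2$ is PSPACE-hard.*

(b) *For fixed $\gamma>0$, no polynomial-time algorithm approximates $V$ within a factor $2^{(\log n)^{1-\gamma}}$, unless every problem in PSPACE is solvable in quasi-polynomial time.*

(c) *Under GRH, there is a $\delta>0$ such that approximating $V$ within a factor $n^\delta$ is PSPACE-hard.*

**Proof.** Let $L$ be PSPACE-complete. For (a), take $R$ constant. Membership in PSPACE is shown in Appendix A.

For the rest, note that an estimate in $[V/f,Vf]$ decides $L$ whenever $f^2<R-1$. For (b), take $\log R=\lceil\log|x|\rceil^a$, with an integer $a$ such that $(a+1)(1-\gamma)<a$. The reduction takes quasi-polynomial time, and $(\log n)^{1-\gamma}=o(\log R)$. For (c), take $R=|x|$, so that $n\le R^{O(1)}$. □

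We turn to the size of policies. The passage from hardness to the absence of short policies follows an argument of [16] for partially observed problems.

**Corollary 2.** *Fix $\varepsilon\in(0,1/2)$. Suppose that every simple instance with $V\ge1-\varepsilon$ has a policy that succeeds with probability at least $\varepsilon$ and is computed from the state and time by a circuit of size $n^{O(1)}$. Then $\mathrm{PSPACE}=\Sigma_3^p$. Under GRH, the same holds with $\varepsilon$ replaced by $n^{-\delta}$, for some $\delta>0$.*

**Proof.** Apply Theorem 1 to a PSPACE-complete $L$, with a constant $R\ge4/\varepsilon$. A circuit policy for the simple instance yields one for the perturbed Clock Construction, by following the trees of Appendix B.

With an NP oracle, a run of that policy can be sampled in polynomial time, up to exponentially small error:

- In a Wait, binary search with the oracle finds the first time at which the circuit says *go*. If there is none before $H$, the run fails.
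- Survival probabilities are approximated by repeated squaring, and the gain of a Delay is sampled by binary search on its distribution function.
- The final position in a cycle is found by division.

If $x\in L$, some small circuit succeeds with probability at least $\varepsilon$. Otherwise every circuit succeeds with probability at most $\varepsilon/4$. Guessing a circuit and sampling therefore puts $L$ in $\mathrm{MA}^{\mathrm{NP}}$. This class lies in $\Sigma_3^p$, by the relativized argument of [11].

Under GRH, take $R=|x|$ and $\delta$ so small that $n^{-\delta}\ge R^{-1/2}$. Polynomially many samples still suffice. □

## 6. Finite horizon, discounted and proper cases

The assumptions made in [20] do not remove the hardness.

**Proposition 2.** *Fix $\varepsilon\in(0,1/2)$. Computing the optimal expected cost to within $\varepsilon\max_i|c_i|$ is PSPACE-hard for problems with integer costs whose infinite horizon version has a unique optimal stationary policy. This holds in each of the following cases:*

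(a) *$\alpha<1$, with $\alpha$ given in binary;*

(b) *$\alpha=1$ and all stationary policies are proper.*

**Proof.** Take the simple instance of Theorem 1, and let $H$ now denote its horizon. Multiply the terminal costs by $RH$. Give the first control of each state cost 0, and the second, if there is one, cost 1.

For (a), put $\alpha=1-1/(RH)$. For (b), add a cost-free absorbing state and divert probability $1/(RH)$ to it from every transition.

In both cases the infinite horizon optimal cost is zero from every state. Only the policy that always uses the first control attains this.

Over $H$ steps, the running costs total at most $H$. The expected terminal cost is multiplied by $(1-1/(RH))^H\ge1-1/R$. So the optimal cost, divided by $RH$, is within $2/R$ of $-V$. A constant $R$ with $1-6/R>2\varepsilon$ completes the proof. □

Thus, unless P = PSPACE, the factor $1/(1-\alpha)$ in Tseng's bounds cannot be replaced by a polynomial in $\log(1/(1-\alpha))$. Likewise, his bound for proper policies cannot be made polynomial in the input size. Both statements hold even if the error allowed is 49% of the largest absolute terminal cost.

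## 7. Conclusion and extensions

Exact solution of the $H$-horizon, stationary problem is EXPTIME-complete [3]. We have shown that approximating the success probability is PSPACE-complete over the whole range from exponentially small error to any constant error below $1/2$. At error $1/2$ it is trivial. The periodic behavior of optimal policies observed in [20] is the source of the difficulty: apart from self-loops, the only cycles in the Clock Construction are the deterministic ones at its end.

Two questions remain. First, can GRH be removed from Corollary 1(c)? It is used only in Lemma 5. Second, can $V$ be approximated in polynomial time within some factor $n^{O(1)}$? If so, Corollary 1(c) is tight up to the exponent.

## Appendix A

PSPACE is the class of problems solvable in polynomial space. Quasi-polynomial time on inputs of length $N$ means time $2^{(\log N)^{O(1)}}$. The class $\Sigma_3^p$ is the third level of the polynomial hierarchy, which collapses if $\mathrm{PSPACE}=\Sigma_3^p$. The class $\mathrm{MA}^{\mathrm{NP}}$ consists of the languages with short certificates that can be checked, with bounded error, in randomized polynomial time with an NP oracle.

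The optimal cost of any instance can be computed to within $\varepsilon$ in space polynomial in the input size and $\log(1/\varepsilon)$. Run dynamic programming, keeping only the current vector and rounding it to multiples of $\varepsilon/H$. The dynamic programming operator is nonexpansive in the maximum norm, so the $H$ rounding errors sum to at most $\varepsilon$.

## Appendix B

We convert the Clock Construction, with $n'$ states, into a simple instance.

Choose $l_2$ so that $2^{-l_2}$ is at most half the least positive transition probability. Round the cumulative probabilities of each control down to multiples of $2^{-l_2}$. Zero probabilities stay zero, and the others change by a factor in $[1/2,2]$.

Replace each state by a tree of binary decisions with one leaf per control. Use states with a single control to put all leaves of all trees at a common depth $l_1$.

From a leaf, toss $l_2$ coins, read them as a binary fraction, and move to the successor whose rounded interval contains it. After any number of tosses, either the successor is already determined, or the tosses so far form one of at most $n'$ prefixes whose interval contains a breakpoint in its interior. So $O(n'l_2)$ states per control suffice.

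Each original step now takes exactly $l=l_1+l_2$ steps. Use horizon $lH$, with the roots that represent $F$ as targets. Add unreachable states until $n\ge10l$ and $lH\le2^n$. The resulting instance is simple and has the same value as the rounded one.

If each coin is biased by at most $1/n$, the probability of a sequence of $l_2$ tosses is multiplied by a factor between $(1-2/n)^l\ge1/2$ and $(1+2/n)^l\le2$. Together with the rounding, this is a perturbation in the sense of Section 5.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems", *J. ACM* **45**, 501–555 (1998).

[2] E. Bach and J. Sorenson, "Sieve algorithms for perfect power testing", *Algorithmica* **9**, 313–328 (1993).

[3] N. Balaji, S. Kiefer, P. Novotný, G.A. Pérez and M. Shirmohammadi, "On the complexity of value iteration", *Proc. ICALP* (2019); arXiv:1807.04920.

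[4] K. Chatterjee and R. Ibsen-Jensen, "Strategy complexity of finite-horizon Markov decision processes and simple stochastic games", arXiv:1209.3617 (2012).

[5] M. Christ and M. Yannakakis, "The smoothed complexity of policy iteration for Markov decision processes", arXiv:2212.00083 (2022).

[6] A. Condon, J. Feigenbaum, C. Lund and P. Shor, "Random debaters and the hardness of approximating stochastic functions", *SIAM J. Comput.* **26**, 369–400 (1997).

[7] H. Davenport, *Multiplicative Number Theory*, 3rd ed., Springer, New York, 2000.

[8] L. Doyen, T. Massart and M. Shirmohammadi, "Limit synchronization in Markov decision processes", *Proc. FoSSaCS* (2014); arXiv:1310.2935.

[9] L. Doyen and M. van den Bogaard, "Bounds for synchronizing Markov decision processes", arXiv:2204.12814 (2022).

[10] S. Goldwasser and M. Sipser, "Private coins versus public coins in interactive proof systems", *Proc. 18th STOC*, 59–68 (1986).

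[11] C. Lautemann, "BPP and the polynomial hierarchy", *Inform. Process. Lett.* **17**, 215–217 (1983).

[12] Yu.V. Linnik, "A remark on the least quadratic non-residue", *C. R. (Doklady) Acad. Sci. URSS* **36**, 119–120 (1942).

[13] C. Lund, L. Fortnow, H. Karloff and N. Nisan, "Algebraic methods for interactive proof systems", *J. ACM* **39**, 859–868 (1992).

[14] C. Lusena, J. Goldsmith and M. Mundhenk, "Nonapproximability results for partially observable Markov decision processes", *J. Artificial Intelligence Res.* **14**, 83–103 (2001).

[15] C.H. Papadimitriou, "Games against nature", *J. Comput. System Sci.* **31**, 288–301 (1985).

[16] C.H. Papadimitriou and J.N. Tsitsiklis, "The complexity of Markov decision processes", *Math. Oper. Res.* **12**, 441–450 (1987).

[17] J.-P. Serre, "Quelques applications du théorème de densité de Chebotarev", *Publ. Math. IHÉS* **54**, 123–201 (1981).

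[18] A. Shamir, "IP = PSPACE", *J. ACM* **39**, 869–877 (1992).

[19] L.J. Stockmeyer and A.R. Meyer, "Word problems requiring exponential time", *Proc. 5th STOC*, 1–9 (1973).

[20] P. Tseng, "Solving *H*-horizon, stationary Markov decision problems in time proportional to log(*H*)", *Oper. Res. Lett.* **9**, 287–297 (1990).
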